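# PERFECTLY TRUTHFUL EVALUATION IS ANYTIME-VALID TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evaluator of sequential forecasts would like to penalize every transcript that fails a given test, charge an honest forecaster almost nothing, and never reward a lie. From the realized forecasts alone, this is known to be impossible even for the most basic calibration test. With the entire forecast tree it is sometimes possible. We determine when, for every Lipschitz test statistic. A suitable score exists if and only if the test is *anytime valid*: a Bayesian who gathers evidence about the outcome sequence, in any way and for any length of time, is unlikely ever to hold a belief that fails it. Both directions hold with constants independent of the horizon. The characterization yields one bounded score that detects every reliability diagram that any perfectly truthful, complete score can detect. It also gives a variational description of the diagrams that escape. Full-tree access does not rescue calibration: a calibrated diagram with at least three forecast values can be distorted, without detection, in every direction that preserves its base rate. Regret against the base rate can be enforced for the logarithmic loss and, up to affine changes, for no other loss.

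## 1 INTRODUCTION

A test of probabilistic forecasts becomes an incentive scheme once the forecaster is judged by it. Haghtalab et al. (2024) showed that the usual calibration errors can then reward deliberate misreporting. They asked for measures with three properties. Honest reporting should minimize expected error (truthfulness), honest error should be small (completeness), and bad forecasts should have large error (soundness).

Dewasurendra (2026) and, independently, Gokul et al. (2026) proved that exact truthfulness conflicts with the other two properties when the evaluator sees only the realized path. Dewasurendra also showed that the conflict depends on what is observed. An evaluator who receives the forecast at *every* history can truthfully separate correct from incorrect constant forecasts on i.i.d. data. Such access is natural when the forecaster submits a model, such as an autoregressive predictor. It also subsumes counterfactual queries and auxiliary forecasts, whose honest answers are functions of the tree.

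That example leaves the main question open. Once information is no obstacle, which tests can be enforced with perfect truthfulness? In particular, can calibration?

The answer makes no reference to incentives. Suppose that a Bayesian receives a stream of signals about the outcome sequence before forecasting begins. After each signal she writes a draft forecast tree, namely her current posterior. Any single draft passes a valid test with high probability. We call the test *anytime valid* if, with high probability, all her drafts pass at once, whatever the signals and however many there are.

**Theorem 1 (Informal).** *A Lipschitz test of sequential forecasts can be enforced by a perfectly truthful and complete full-tree score if and only if it is anytime valid. The score can then be chosen bounded. Calibration tests are not anytime valid. Among tests of regret against the base rate, only the logarithmic one can be enforced.*

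Necessity follows from an accounting argument. Whenever a draft fails at an outcome sequence, we remove a little probability mass from that sequence. Truthfulness charges each removal to the Bayes risk of the prior, and the charges add up over all drafts. For sufficiency, we turn the accounting into a game and use its value as the Bayes risk of a new score. Letting the player borrow mass at a fixed price makes the score bounded. The sequential structure shows that borrowing cannot break the bound supplied by anytime validity.

Applying the criterion requires control of two time axes, the signals and the rounds. A recursive schedule of signals lets each block of rounds be inspected at a stage that depends on its own outcomes. A new maximal inequality shows that this is asymptotically the only way for drafts to fail.

**Contributions.**

- An equivalence between truthful enforcement and anytime validity, at every finite horizon and for each prior separately (Theorem 4).
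- A most powerful truthful score for reliability diagrams, and an exact description of the convex set that no truthful, complete score detects (Theorem 7).
- An impossibility theorem for calibration that allows full-tree access and unbounded scores, and covers small distortions in every direction that preserves the base rate (Theorem 12).
- A characterization of logarithmic loss on binary outcomes that assumes neither propriety nor regularity of the loss (Theorem 13).

## 2 Related work

**Truthful calibration.** Haghtalab et al. (2024) obtained truthfulness up to a constant factor. Qiao & Zhao (2025) studied measures with decision guarantees. For independent batches, Hartline et al. (2026) constructed a perfectly truthful measure that is bounded below, on every transcript, by a multiple of the squared smooth calibration error. Our soundness requirement is a qualitative form of that guarantee, in the spirit of Błasiok et al. (2023).

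The closest works are Dewasurendra (2026) and Gokul et al. (2026). The first introduced the full-tree model used here. Its impossibility proof decomposes the Bayes risk over the nodes of the tree. The second uses a hybrid argument, and also achieves truthfulness up to a factor $1+o(1)$. Both impossibility theorems concern functions of the realized transcript. Our Equation (3) is the miscalibrated distribution of Gokul et al., which we show to be undetectable with the full tree as well.

| Result | Evaluator sees | Truthfulness | Conclusion |
|---|---|---|---|
| Hartline et al. (2026) | independent batch | perfect | a complete and sound measure |
| Gokul et al. (2026) | realized path | approximate | a complete and sound measure |
| Dewasurendra (2026); Gokul et al. (2026) | realized path | perfect | no complete and sound measure |
| Dewasurendra (2026) | full tree | perfect | a score for constant forecasts on i.i.d. data |
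| This work | full tree | perfect | characterization of enforceable tests |

Table 1: Earlier results settle particular soundness requirements. Theorem 4 treats every Lipschitz statistic.

**Anytime validity and expert testing.** Validity under optional stopping goes back to Ville (1939) and is surveyed by Ramdas et al. (2023). Arnold et al. (2023) give calibration tests that remain valid when one stops in the number of *rounds*. We fix the horizon and stop in the forecaster's *information*. Our basic example is the prior–posterior ratio martingale (Waudby-Smith & Ramdas, 2020). That martingales with two time parameters can behave badly is classical (Dubins & Pitman, 1980). Counterfactual forecasts also matter in expert testing (Dekel & Feinberg, 2006; Olszewski & Sandroni, 2008), which asks whether an ignorant forecaster can pass.

**Proper scores and concave majorants.** We use the correspondence between proper scores and concave functions (Gneiting & Raftery, 2007). Defining a concave function by optimally splitting beliefs follows Aumann & Maschler (1995) and Kamenica & Gentzkow (2011). Its link to martingale inequalities is the method of Burkholder (1981). The classical characterization of log loss by locality needs at least three outcomes (Shuford et al., 1966). Polson et al. (2026) single out log loss through the evidence process that a scoring rule induces. Theorem 13 instead quantifies over all truthful scores that might enforce a regret test.

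## 3 Setup

Let $\Omega=\{0,1\}^T$. A forecast tree $A$ assigns a number $a_u\in[0,1]$ to each history $u\in\{0,1\}^{<T}$. It induces a law $Q_A$ on $\Omega$ and realized forecasts $A(x)=(a_{x_{<t}})_{t\le T}$. A *transcript* is a pair $(x,p)\in\Omega\times[0,1]^T$.

For $z\in\mathbb R_+^\Omega$, write $|z|$ for its total mass and $z(u)$ for the mass of the sequences extending $u$. When $z(x)>0$, put
$$p_z(x)=\big(z(x_{<t}1)/z(x_{<t})\big)_{t\le T}.$$
Then $A(x)=p_z(x)$ for every tree with $Q_A=z/|z|$.

A *score* is a family of functions $S_T(A,x)\in[0,\infty)$. We normalize by the horizon, so a constant score corresponds to linear calibration error. We omit $T$ when it is fixed. The *entropy* of the score is
$$H(z)=\inf_A\sum_x z(x)S(A,x).$$

**Definition 2 (Truthfulness, completeness, and enforcement).** A score is *perfectly truthful* if every tree $A$ attains the infimum defining $H(Q_A)$. It is *complete* if $\sup_P H_T(P)\to0$, where $P$ ranges over laws on $\Omega$. It is *$\alpha$-complete* if $H_T(\mathrm{Ber}(\alpha)^{\otimes T})\to0$, and *deterministically complete* if $H_T(\delta_x)=0$ for all $T,x$.

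The score *enforces* a statistic $m_T(x,p)$ if for every $\varepsilon>0$ there is $c>0$ such that, for all large $T$ and all $A,x$,
$$m_T(x,A(x))\ge\varepsilon\quad\Longrightarrow\quad S_T(A,x)\ge c.$$

The product completeness of earlier work is $\alpha$-completeness for every $\alpha$. Our explicit impossibility results need only this weaker notion.

**Definition 3 (Anytime risk).** A *learning process* with prior $P$ is a tuple $(X,Z_1,\dots,Z_n)$ of finitely valued random variables with $X\sim P$. The number $n\ge0$ is arbitrary. Its forecasts at stage $s\in\{0,\dots,n\}$ are
$$p^s_t=\Pr(X_t=1\mid Z_{\le s},X_{<t}),\qquad t\le T.$$
The *anytime risk* of a set $B$ of transcripts is
$$\rho_P(B)=\sup\ \Pr\big((X,p^s)\in B\text{ for some }s\big),$$
with the supremum over learning processes with prior $P$. A statistic $m$ is *anytime valid* if $\sup_P\rho_P(\{m_T\ge\varepsilon\})\to0$ for every $\varepsilon>0$.

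Finally, $B^\gamma$ denotes the set of $(x,p')$ such that $\|p-p'\|_1\le\gamma T$ for some $(x,p)\in B$.

## 4 The anytime-validity characterization

**Theorem 4 (Entropy and anytime risk).** *Fix $T$, any set $B$ of transcripts, and $\gamma\in(0,1)$.*

*(a) If a perfectly truthful score satisfies $S(A,x)\ge c$ whenever $(x,A(x))\in B^\gamma$, then every $P$ satisfies*
$$H(P)\ge c\gamma\,\rho_P(B).$$

*(b) Let $c=\gamma^2/5$. There is a perfectly truthful score with values in $[0,1]$ such that $S(A,x)\ge c$ whenever $(x,A(x))\in B$, and every $P$ satisfies*
$$H(P)\le c\,\rho_P(B^\gamma).$$

Both parts use the set of sequences at which a belief is rejected:
$$\mathrm{Rej}(z)=\{x:\ z(x)>0,\ (x,p_z(x))\in B\}.$$

*Proof of (a).* Fix a learning process with prior $P$. For a signal history $h$ of length $s$ and positive probability, set $z_h(x)=\Pr(X=x,Z_{\le s}=h)$. Let $D_h$ be the union of $\mathrm{Rej}(z_g)$ over proper prefixes $g$ of $h$, and let $N_h=\mathrm{Rej}(z_h)\setminus D_h$. The probability of rejection at some stage is $\sum_h z_h(N_h)$.

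Thin the sequences that have already caused a rejection:
$$\tilde z_h=z_h\,(1-\gamma\mathbf 1_{D_h}).$$
Since $(1-\gamma)z_h\le\tilde z_h\le z_h$, the conditional probability of either bit retains at least a $1-\gamma$ fraction of its value. Each forecast therefore moves by at most $\gamma$. If $A_h$ is a tree with law $\tilde z_h/|\tilde z_h|$, it follows that $S(A_h,x)\ge c$ on $N_h$.

Let $h'$ range over the one-signal extensions of $h$. Coordinatewise,
$$\tilde z_h\ \ge\ \gamma z_h\mathbf 1_{N_h}+\sum_{h'}\tilde z_{h'},$$
with equality unless $h$ is terminal. Take the inner product with the nonnegative vector $S(A_h,\cdot)$. By truthfulness, the left side becomes $H(\tilde z_h)$. Hence
$$H(\tilde z_h)\ge c\gamma\,z_h(N_h)+\sum_{h'}H(\tilde z_{h'}).\tag{1}$$
Summing over $h$ and using $\tilde z_\varnothing=P$ proves the claim. □

For (b), we construct an entropy that satisfies inequalities like Equation (1). A player may split a mass vector, remove mass at rejected sequences for a unit reward, and borrow mass at price $1/c$. The optimal profit is concave. It has a supergradient in $[0,1/c]^\Omega$ that is at least one at all rejected sequences. The player's original mass follows a learning process, which bounds the profit by the anytime risk. The full proof is in Appendix A.

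**Corollary 5 (Characterization).** *Suppose $|m_T(x,p)-m_T(x,p')|\le C\|p-p'\|_1/T$ for a constant $C\ge1$. The following are equivalent.*

1. *Some perfectly truthful, complete score enforces $m$.*
2. *Some perfectly truthful, complete score with values in $[0,1]$ enforces $m$.*
3. *The statistic $m$ is anytime valid.*

*Proof.* For $\varepsilon\in(0,1]$, take $B=\{m_T\ge\varepsilon\}$ and $\gamma=\varepsilon/(2C)$. Then $B^\gamma\subseteq\{m_T\ge\varepsilon/2\}$, so Theorem 4(a) gives $1\Rightarrow3$. For $3\Rightarrow2$, let $S^{(j)}$ be the score from Theorem 4(b) for $\varepsilon=1/j$. The sum $\sum_{j\ge1}2^{-j}S^{(j)}$ is perfectly truthful and enforces $m$. Its entropy is the corresponding sum of entropies, so it is complete by dominated convergence. The implication $2\Rightarrow1$ is immediate. □

**Example.** Fix a law $R$ on $\Omega$ and $\eta>0$, and reject when $Q_A(x)<\eta R(x)$. Let $Q_s$ be the posterior of $X$ at stage $s$. For each $x$, stop at the first stage with $Q_s(x)<\eta R(x)$. The probability that this stage exists and $X=x$ is at most $\eta R(x)$. Summing over $x$ gives Ville's bound
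$$\Pr\big(Q_s(X)<\eta R(X)\text{ for some }s\big)\le\eta.\tag{2}$$
Here an enforcing score is explicit:
$$S(A,x)=\mathbf 1\{Q_A(x)<\eta R(x)\}+\eta\,R\big(\{x':Q_A(x')\ge\eta R(x')\}\big).$$
Its expectation under $P$ is at least $\sum_x\min\{P(x),\eta R(x)\}$, with equality when $Q_A=P$. It is thus perfectly truthful, with entropy at most $\eta$.

## 5 A most powerful truthful score

A *diagram* is a probability law $\mu$ of a pair $(p,y)\in[0,1]\times\{0,1\}$. Its *base rate* is $\mu(y=1)$. It is *calibrated* if $\mathbb E_\mu[y\mid p]=p$. A transcript has the empirical diagram
$$\hat\mu(x,p)=\frac1T\sum_t\delta_{(p_t,x_t)}.$$
We use the Wasserstein metric for the distance $|p-p'|+|y-y'|$. It induces the weak topology, and the distance from $\hat\mu(x,p)$ to $\hat\mu(x,p')$ is at most $\|p-p'\|_1/T$.

A score *detects* $\mu$ if there are a neighborhood $N$ of $\mu$ and $c>0$ such that, for all large $T$, we have $S_T(A,x)\ge c$ whenever $\hat\mu(x,A(x))\in N$.

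**Definition 6 (Blind set).** A *scheme* is a learning process of some horizon $L$, together with a stopping time $\tau_x\in\{0,\dots,n\}$ of the signals for each $x\in\{0,1\}^L$. Its diagram is $\mathbb E\,\hat\mu(X,p^{\tau_X})$. The *blind set* $\mathcal U$ is the closed convex hull of the diagrams of all schemes. Restricting to priors $\mathrm{Ber}(\alpha)^{\otimes L}$ defines $\mathcal U_\alpha\subseteq\mathcal U$.

A common stopping time gives a calibrated diagram, but outcome-dependent times need not. Let $L=1$ and $X\sim\mathrm{Ber}(\alpha)$, and let one signal reveal $X$. The times $\tau_0=0$ and $\tau_1=1$ give
$$(1-\alpha)\delta_{(\alpha,0)}+\alpha\delta_{(1,1)}\in\mathcal U_\alpha.\tag{3}$$

**Theorem 7 (Exact detection boundary).**

*(a) No perfectly truthful, complete score detects any diagram in $\mathcal U$. No perfectly truthful, $\alpha$-complete score detects any diagram in $\mathcal U_\alpha$.*

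*(b) One perfectly truthful score $S^\star$ with values in $[0,1]$ detects every diagram outside $\mathcal U$. It is deterministically complete, and $\sup_P H^\star_T(P)\le e^{-\sqrt T}$.*

The theorem follows from two matching estimates of anytime risk, proved in Appendices B and C.

**Lemma 8 (Concatenation).** *If an open set $N$ of diagrams meets $\mathcal U$, there are priors $P_T$ with $\rho_{P_T}(\{\hat\mu\in N\})\to1$. If $N$ meets $\mathcal U_\alpha$, one can take $P_T=\mathrm{Ber}(\alpha)^{\otimes T}$.*

**Lemma 9 (Maximal inequality).** *Let $f:[0,1]\times\{0,1\}\to[-1,1]$ be continuous, and set $g(f)=\max_{\mu\in\mathcal U}\int f\,d\mu$. For every $\varepsilon>0$ there is $\kappa>0$ such that, for all large $T$,*
$$\sup_P\rho_P\Big(\Big\{\int f\,d\hat\mu\ge g(f)+\varepsilon\Big\}\Big)\le e^{-\kappa T}.$$

For Lemma 8, we pause the signals about the first block at each $\tau_x$, and run the whole construction in the subtree below $x$. For Lemma 9, a union bound over stages is unavailable because their number is unrestricted. We instead condition on the first stage at which a partial sum crosses a level, and integrate over levels.

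*Proof of Theorem 7.* Suppose a perfectly truthful score detects $\mu\in\mathcal U$, with constant $c$ on the open ball of radius $2\gamma<1$ around $\mu$. Apply Lemma 8 to the open ball of radius $\gamma$. Theorem 4(a) gives $\liminf_T H_T(P_T)\ge c\gamma$, which proves both statements in (a).

For (b), fix a countable family of Lipschitz functions that is dense among the continuous functions into $[-1,1]$. Enumerate as $(f_i,\varepsilon_i)$, $i\ge1$, all pairs of such a function and a positive rational. Put
$$B_i=\Big\{\int f_i\,d\hat\mu>g(f_i)+2\varepsilon_i\Big\}.$$
Choose $\gamma_i$, independent of $T$, so that $\int f_i\,d\hat\mu>g(f_i)+\varepsilon_i$ on $B_i^{\gamma_i}$. Let $S^{(i)}_T$ be the score from Theorem 4(b), and define
$$S^\star_T=\sum_{i\in I_T}2^{-i}S_T^{(i)},\qquad I_T=\Big\{i:\ \sup_P H_T^{(i)}(P)\le e^{-\sqrt T}\Big\}.$$
This score is perfectly truthful and has the stated range and entropy bound. By Lemma 9, each $i$ belongs to $I_T$ for all large $T$.

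If $\mu\notin\mathcal U$, Hahn–Banach separation and density give an $i$ with $\int f_i\,d\mu>g(f_i)+2\varepsilon_i$. This condition is open, so $S^\star$ detects $\mu$. Finally, under the prior $\delta_x$ every stage has transcript $(x,x)$, whose diagram lies in $\mathcal U$. Thus $\rho_{\delta_x}(B_i^{\gamma_i})=0$ for all $i$, and $H^\star_T(\delta_x)=0$. □

## 6 Calibration fails and logarithmic regret survives

Equation (3) already excludes every weighted residual test. Its diagram satisfies
$$\int w(p)(y-p)\,d\mu=-\alpha(1-\alpha)w(\alpha),$$
and exchanging the two stopping times reverses the sign. Hence, for a nonzero continuous $w$, no perfectly truthful, product-complete score enforces even the one-sided statistic $T^{-1}\sum_t w(p_t)(x_t-p_t)$. The case $w=1$ shows that smooth calibration error cannot be enforced either.

To see more of the blind set, write $p[1]=p$ and $p[0]=1-p$. Let
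$$\Lambda(\mu)=\int-\log p[y]\,d\mu\in[0,\infty]$$
be the log loss of a diagram, and let $\mathrm{Ent}$ be the binary Shannon entropy.

**Proposition 10 (Two constraints).** *If $\mu\in\mathcal U$ has base rate $\alpha$, then*
$$\Lambda(\mu)\le\mathrm{Ent}(\alpha),\qquad \mu(p<b,\ y=1)\le\frac{b}{1-b}(1-\alpha)\quad\text{for all }b\in(0,1).$$

Appendix D has the proof. By the first constraint, $S^\star$ detects every diagram whose log loss exceeds that of its base rate. This includes every wrong constant forecast on i.i.d. data, so $S^\star$ is product-sound. It is also complete for all outcome laws. The squared-count score of Dewasurendra (2026) is not: its normalized entropy is $1/4$ on the even mixture of the two constant sequences.

Call a diagram *simple* if it has finite support and all its forecasts lie in $(0,1)$. The next lemma says that a small part of a calibrated diagram can be replaced by anything of higher likelihood.

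**Lemma 11 (Exchange).** *Let $\mu_0$ be simple and calibrated, with base rate $\alpha$. Let $\pi$ be a finitely supported law of triples $(q,p,y)$, where $q$ is a forecast value of $\mu_0$ and $p\in(0,1)$. If $\mathbb E_\pi\log(p[y]/q[y])>0$, then for all small $\theta>0$,*
$$\mu_0+\theta(\pi_{p,y}-\pi_{q,y})\in\mathcal U_\alpha,$$
*where the subscripts denote marginals.*

The scheme in Appendix E stops early for all outcome sequences but one. It then sends a signal for which the remaining sequence has the largest likelihood.

**Theorem 12 (Small distortions).** *Let $\mu_0$ and $\nu$ be simple diagrams with the same base rate $\alpha$, and let $\mu_0$ be calibrated. Put $\mu_\theta=(1-\theta)\mu_0+\theta\nu$.*

*(a) If $\mu_0$ has at least three forecast values, then $\mu_\theta\in\mathcal U_\alpha$ for all small $\theta>0$, whatever $\nu$ is.*

*(b) Suppose $\mu_0$ is the constant forecast $\alpha$. If $\Lambda(\nu)<\mathrm{Ent}(\alpha)$, then $\mu_\theta\in\mathcal U_\alpha$ for all small $\theta>0$. If $\Lambda(\nu)>\mathrm{Ent}(\alpha)$, then $S^\star$ detects $\mu_\theta$ for every $\theta\in(0,1]$.*

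*Proof.* Couple $\mu_0$ and $\nu$ so that their outcomes agree. For any number of forecast values, Lemma 11 gives
$$\Lambda(\nu)<\Lambda(\mu_0)\quad\Longrightarrow\quad\mu_\theta\in\mathcal U_\alpha\text{ for all small }\theta>0.\tag{4}$$
Together with Proposition 10, this proves (b).

For (a), take forecast values $q_1<q_2<q_3$ of $\mu_0$. Move a little weight from $q_1,q_3$ to $q_2$ while preserving the mean forecast, and call the resulting calibrated diagram $\mu_+$. The opposite move gives a calibrated diagram $\mu_-$, with $\mu_0=(\mu_++\mu_-)/2$. Strict concavity of $\mathrm{Ent}$ gives $\Lambda(\mu_+)>\Lambda(\mu_0)$.

Choose $\eta>0$ with $\Lambda(\mu_\eta)<\Lambda(\mu_+)$. Equation (4), applied to $\mu_+$ and $\mu_\eta$, gives $\beta\in(0,1)$ with $(1-\beta)\mu_++\beta\mu_\eta\in\mathcal U_\alpha$. Also $\mu_-\in\mathcal U_\alpha$, by the one-round scheme whose signal is the forecast. By convexity, $\mathcal U_\alpha$ contains
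$$\frac{\big[(1-\beta)\mu_++\beta\mu_\eta\big]+(1-\beta)\mu_-}{2-\beta}=\mu_{\beta\eta/(2-\beta)}.$$
It contains $\mu_0$ too, and hence every $\mu_\theta$ with smaller $\theta$. □

Part (a) covers overconfidence, underconfidence, and systematic bias alike. Part (b) shows that log loss decides what is detectable near the constant forecast. No other loss can play this role.

For any function $\ell:(0,1)\times\{0,1\}\to\mathbb R$ and any simple diagram with base rate $\alpha\in(0,1)$, define
$$\mathrm{Reg}_\ell(\mu)=\int\big(\ell(p,y)-\ell(\alpha,y)\big)\,d\mu.$$

**Theorem 13 (Uniqueness of log loss).** *Some perfectly truthful, complete score detects every such diagram with $\mathrm{Reg}_\ell(\mu)>0$ if and only if*
$$\ell(p,y)=-\kappa\log p[y]+d_y$$
*for constants $\kappa\ge0$ and $d_0,d_1$. The same holds with product completeness in place of completeness.*

*Proof.* For a loss of this form, Proposition 10 shows that $S^\star$ works.

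Conversely, suppose a perfectly truthful, product-complete score detects all these diagrams. Fix $\alpha\in(0,1)$, and write
$$f(p,y)=\ell(p,y)-\ell(\alpha,y),\qquad r(p,y)=\log(\alpha[y]/p[y]).$$
Let $\nu$ be any simple diagram with $\int r\,d\nu<0$. Apply Lemma 11 to the constant forecast $\alpha$, with $q=\alpha$ and $(p,y)\sim\nu$. It gives a simple diagram in $\mathcal U_\alpha$ with base rate $\alpha$ and regret $\theta\int f\,d\nu$. By Theorem 7(a),
$$\int r\,d\nu<0\quad\Longrightarrow\quad\int f\,d\nu\le0.\tag{5}$$

Take points $a,b$ with $r(a)>0>r(b)$. Equation (5) at $\delta_b$ gives $f(b)/r(b)\ge0$. Applying it to mixtures of $\delta_a$ and $\delta_b$ whose mean of $r$ increases to zero gives $f(a)/r(a)\le f(b)/r(b)$. Set $\kappa_\alpha=\inf_{b:\,r(b)<0}f(b)/r(b)\ge0$. Then $f\le\kappa_\alpha r$ wherever $r\ne0$. Where $r=0$ we have $p=\alpha$, and both sides vanish.

Use this inequality again with $p$ and $\alpha$ exchanged. For all $p,\alpha,y$,
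$$\kappa_p\log\frac{\alpha[y]}{p[y]}\ \le\ \ell(p,y)-\ell(\alpha,y)\ \le\ \kappa_\alpha\log\frac{\alpha[y]}{p[y]}.$$
When $p\ne\alpha$, the logarithm has opposite signs for $y=0$ and $y=1$. Therefore $\kappa_p=\kappa_\alpha$, and both inequalities are equalities. □

For example, Brier regret against the empirical base rate is a truthful objective, since the comparator depends only on the outcomes. It can, however, be negative. By Theorem 13, no nonnegative, complete, perfectly truthful score enforces it.

## 7 Discussion

Perfect truthfulness faces two separate obstacles. Seeing only the realized path is one, and full-tree access removes it. The other remains under any access. The entropy of a prior must pay for the rejections of all the beliefs that could be learned from it, and a test can be enforced exactly when that total cost is small.

We have not obtained a closed form for all of $\mathcal U$, and log loss alone does not determine it. At base rate $1/2$, consider the forecast $0.4$ before every one and $0.01$ before every zero. It beats the base rate in log loss, yet violates the second constraint of Proposition 10 at $b=0.45$. Theorem 12 also does not classify distortions of calibrated diagrams with exactly two forecast values.

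Our general scores come with no efficiency guarantee. Our soundness requirement applies to every rejected transcript, whatever the forecasts off its path. More can be detectable when the reported trees are restricted, as the batch setting shows.

## REFERENCES

Sebastian Arnold, Alexander Henzi, and Johanna F. Ziegel. Sequentially valid tests for forecast calibration. *The Annals of Applied Statistics*, 17(3):1909–1935, 2023.

Robert J. Aumann and Michael Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

Jarosław Błasiok, Parikshit Gopalan, Lunjia Hu, and Preetum Nakkiran. A unifying theory of distance from calibration. In *ACM Symposium on Theory of Computing*, 2023.

Donald L. Burkholder. A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional. *The Annals of Probability*, 9(6):997–1011, 1981.

Eddie Dekel and Yossi Feinberg. Non-Bayesian testing of a stochastic prediction. *The Review of Economic Studies*, 73(4):893–906, 2006.

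Pahan Dewasurendra. No perfectly truthful sequential calibration measure. Manuscript, 2026.

Lester E. Dubins and Jim Pitman. A divergent, two-parameter, bounded martingale. *Proceedings of the American Mathematical Society*, 78(3):414–416, 1980.

Tilmann Gneiting and Adrian E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102(477):359–378, 2007.

Anagha Gokul, Jason Hartline, Lunjia Hu, Jonathan Ullman, and Yifan Wu. Truthful calibration measures for sequential prediction. arXiv:2608.21348, 2026.

Nika Haghtalab, Mingda Qiao, Kunhe Yang, and Eric Zhao. Truthfulness of calibration measures. In *Advances in Neural Information Processing Systems*, 2024.

Jason Hartline, Lunjia Hu, and Yifan Wu. A perfectly truthful calibration measure. In *Conference on Learning Theory*, 2026.

Emir Kamenica and Matthew Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6):2590–2615, 2011.

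Wojciech Olszewski and Alvaro Sandroni. Manipulability of future-independent tests. *Econometrica*, 76(6):1437–1466, 2008.

Nicholas G. Polson, Vadim Sokolov, and Daniel Zantedeschi. Bayes, e-values and testing. arXiv:2602.04146, 2026.

Mingda Qiao and Eric Zhao. Truthfulness of decision-theoretic calibration measures. In *Conference on Learning Theory*, 2025.

Aaditya Ramdas, Peter Grünwald, Vladimir Vovk, and Glenn Shafer. Game-theoretic statistics and safe anytime-valid inference. *Statistical Science*, 38(4):576–601, 2023.

Emir H. Shuford, Arthur Albert, and H. Edward Massengill. Admissible probability measurement procedures. *Psychometrika*, 31(2):125–145, 1966.

Maurice Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

Ian Waudby-Smith and Aaditya Ramdas. Confidence sequences for sampling without replacement. In *Advances in Neural Information Processing Systems*, 2020.

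## A Construction of the truthful score

This appendix proves Theorem 4(b). Put $K=5/\gamma^2$. Products, quotients, and inequalities of vectors are coordinatewise.

**The game.** A *plan* is a finite rooted tree whose vertices $v$ carry vectors $z_v,r_v,w_v\in\mathbb R_+^\Omega$. These are the current, removed, and borrowed masses. We require $r_v$ to be supported on $\mathrm{Rej}(z_v)$, and
$$r_v+\sum_{v'\text{ child of }v}z_{v'}\le z_v+w_v.\tag{6}$$
The profit of the plan is $\sum_v(|r_v|-K|w_v|)$. Let $V(z)$ be the supremum of the profit over plans with root mass $z$.

The one-vertex plan with $r=w=0$ shows $V\ge0$. Summing Equation (6) shows $V(z)\le|z|$. Scaling a plan shows that $V$ is positively homogeneous. Attaching plans below a new root gives
$$V(z)\ge|r|-K|w|+\sum_iV(z_i)\tag{7}$$
whenever $r+\sum_i z_i\le z+w$ and $r$ is supported on $\mathrm{Rej}(z)$. In particular $V$ is superadditive, hence concave. Also $V(z)\ge V(z')-K|(z'-z)_+|$, so $V$ is continuous.

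**The score.** Fix a law $Q$ and consider the box
$$\mathcal C=\{\xi\in\mathbb R^\Omega:\ \mathbf 1_{\mathrm{Rej}(Q)}\le\xi\le K\}.$$
For $z\ge0$, apply Equation (7) at $Q$ with the single child $z$, with $r=(Q-z)_+\mathbf 1_{\mathrm{Rej}(Q)}$, and with $w=(z-Q)_+$. This gives
$$V(z)+\min_{\xi\in\mathcal C}\langle\xi,Q-z\rangle\le V(Q).$$
By the minimax theorem (Sion, 1958), a minimum over a compact convex set commutes with a supremum over a convex set for a continuous convex–concave function. Thus a single $\xi_Q\in\mathcal C$ satisfies
$$V(z)+\langle\xi_Q,Q-z\rangle\le V(Q)\qquad\text{for all }z\ge0.$$
The choices $z=0$ and $z=2Q$ give $\langle\xi_Q,Q\rangle=V(Q)$. Consequently $\langle\xi_Q,z\rangle\ge V(z)$ for all $z\ge0$.

Define $S(A,x)=\xi_{Q_A}(x)/K$ if $Q_A(x)>0$, and $S(A,x)=1$ otherwise. Then $S\in[0,1]$, and $S(A,x)\ge1/K$ whenever $(x,A(x))\in B$. Moreover $\mathbb E_PS(A,X)\ge V(P)/K$, with equality if $Q_A=P$. So $S$ is perfectly truthful with entropy $V/K$. It remains to show that $V(P)\le\rho_P(B^\gamma)$.

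**Original and borrowed mass.** Fix a plan with root mass $P$, and let $w=\sum_vw_v$. We decompose $z_v=o_v+b_v$ into original and borrowed parts. At the root, $o_v=P$. Given $o_v\le z_v$, put
$$\theta_v=o_v/(z_v+w_v)\in[0,1]^\Omega,$$
with $0/0=0$, and set $o_{v'}=\theta_vz_{v'}$ at each child. Multiplying Equation (6) by $\theta_v$ and by $1-\theta_v$ gives
$$\theta_vr_v+\sum_{v'}o_{v'}\le o_v,\qquad(1-\theta_v)r_v+\sum_{v'}b_{v'}\le b_v+w_v.\tag{8}$$
The root has no borrowed part. Sum the second inequality over all vertices, and separately over the proper ancestors of any antichain $\mathcal A$. We obtain
$$\sum_v(1-\theta_v)r_v\le w,\qquad\sum_{v\in\mathcal A}b_v\le w.\tag{9}$$

**The learning process.** Draw $X\sim P$ and place a token at the root. Given $X=x$, a token at $v$ moves to a child $v'$ with probability $o_{v'}(x)/o_v(x)$. It is *removed* with probability $\theta_v(x)r_v(x)/o_v(x)$, and otherwise it halts. Equation (8) makes this a valid rule. By induction,
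$$\Pr(X=x,\text{ the token visits }v)=o_v(x),\qquad\Pr(\text{removed})=\sum_v|\theta_vr_v|.$$
Let $Z_s$ be the vertex visited at depth $s$, or a dummy symbol if there is none. When the token is at $v$, the forecasts of this learning process are $p_{o_v}(X)$.

**The effect of borrowing.** Call round $t$ *disturbed* if the token visits some $v$ with
$$b_v(X_{<t})>\tfrac\gamma2\,o_v(X_{<t}).$$
Fix a history $u$ of length $t-1$. The vertices satisfying $b_v(u)>\frac\gamma2o_v(u)$, and having no proper ancestor that does, form an antichain $\mathcal A_u$. By Equation (9),
$$\Pr(X_{<t}=u,\ t\text{ is disturbed})=\sum_{v\in\mathcal A_u}o_v(u)\le\frac{2w(u)}\gamma.$$
Each round is therefore disturbed with probability at most $2|w|/\gamma$. By Markov's inequality, more than $\gamma T/2$ rounds are disturbed with probability at most $4|w|/\gamma^2$.

Suppose the token is removed at $v$ and at most $\gamma T/2$ rounds are disturbed. At a history $u=X_{<t}$, the forecasts of $z_v$ and $o_v$ differ by at most $b_v(u)/z_v(u)$. This is at most $\gamma/2$ in an undisturbed round. Hence $\|p_{z_v}(X)-p_{o_v}(X)\|_1\le\gamma T$. Since $X\in\mathrm{Rej}(z_v)$, we have $(X,p_{o_v}(X))\in B^\gamma$. It follows that
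$$\sum_v|\theta_vr_v|\le\rho_P(B^\gamma)+4|w|/\gamma^2.$$
Adding the first bound of Equation (9), the profit is at most
$$\rho_P(B^\gamma)+(1+4/\gamma^2-K)|w|\le\rho_P(B^\gamma).\qquad\square$$

## B Proof of the concatenation lemma

Since $N$ is open, it contains a finite convex combination $\mu=\sum_i\lambda_i\mu_i$ of diagrams of schemes. Let their horizons be $L_i$. Divide the $T$ rounds into consecutive blocks, assigning $\lfloor\lambda_iT/L_i\rfloor$ blocks to scheme $i$. Fill the remaining $O(1)$ rounds with one-round schemes that have no signals. For $\mathcal U_\alpha$, choose all these schemes with i.i.d. $\mathrm{Ber}(\alpha)$ priors.

For every history $u$ at which a block begins, take an independent copy $(Y^u,Z^u)$ of that block's scheme, with stopping times $\tau^u_y$. Define $X$ by appending $Y^u$ whenever the current history is $u$. Which copy is used in a block depends only on the copies for earlier blocks. The copies along $X$ are therefore independent and have their prescribed laws. In the case of $\mathcal U_\alpha$, this gives $X\sim\mathrm{Ber}(\alpha)^{\otimes T}$.

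Reveal the signals by calling $\mathrm{Visit}(\varnothing)$, defined as follows.

> $\mathrm{Visit}(u)$: If $u$ has length $T$, return. Otherwise go through the stages $s=0,1,\dots$ of copy $u$. At stage $s$, first reveal $Z^u_s$ if $s\ge1$. Then call $\mathrm{Visit}(uy)$, in lexicographic order, for every $y$ with $\tau^u_y=s$.

Because the $\tau^u_y$ are stopping times, the values revealed so far determine which signal is revealed next. Every signal is revealed exactly once. We thus obtain a learning process for $X$.

The event that its first $k$ signals take given values is an intersection of events, one per copy, each fixing an initial segment of that copy's signals. The copies remain independent given this event. Further conditioning on $X$ extending $u$ involves only copies at proper prefixes of $u$. Hence the forecasts in the block after $u$ are exactly those of copy $u$ at its current stage.

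The procedure calls $\mathrm{Visit}(x)$ for every $x\in\Omega$. When it calls $\mathrm{Visit}(X)$, every copy $u$ along $X$ is paused at stage $\tau^u_{Y^u}$. At that moment, the empirical diagram is the length-weighted average of independent block diagrams, and its mean tends to $\mu$. These diagrams lie on a fixed finite set, and each atom of the average has variance $O(1/T)$. By Chebyshev's inequality, the average lies in $N$ with probability tending to one. □

## C Proof of the maximal inequality

Define
$$v_L=\sup\ \mathbb E\max_s\sum_{t\le L}f(p^s_t,X_t),\qquad v=\inf_L v_L/L,$$
where the supremum is over all learning processes of horizon $L$, with any prior. We first prove the tail bound with $v$ in place of $g(f)$. We then show $v\le g(f)$.

**A drift bound.** Fix $L$ and a learning process of horizon $T\ge L$. Set $J=\lfloor T/L\rfloor$ and $D=2L$. For $1\le j\le J$, put
$$F_j(s)=\sum_{t=(j-1)L+1}^{jL}f(p^s_t,X_t)-v_L,\qquad G_j(s)=\sum_{i\le j}F_i(s),\qquad W_j=\max_sG_j(s),$$
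and let $G_0=W_0=0$. Then $|F_j|\le D$. Fix $0\le j<J$ and write $\Delta=W_{j+1}-W_j\in[-D,D]$.

For $k\in\mathbb R$, let $\sigma_k$ be the first stage with $G_j(s)>k$. It exists exactly when $W_j>k$. On that event, set $M_k=\max_{s\ge\sigma_k}F_{j+1}(s)$.

The event $\{\sigma_k=s\}$ is determined by $(Z_{\le s},X_{\le jL})$. Given any value of this pair, block $j+1$ and the remaining signals form a learning process of horizon $L$. Its forecasts are the $p^{s'}_t$ with $s'\ge s$ and $t$ in that block. The definition of $v_L$ therefore gives
$$\mathbb E\big[M_k\mathbf 1\{W_j>k\}\big]\le0.$$

Let $s^*$ maximize $G_{j+1}$. Then $\Delta\le F_{j+1}(s^*)$ and $G_j(s^*)\ge W_j-2D$. If $W_j>k+2D$, it follows that $s^*\ge\sigma_k$, and so $\Delta\le M_k$. If $k<W_j\le k+2D$, we still have $\Delta\le M_k+2D$. Thus
$$\mathbb E\big[\Delta\mathbf 1\{W_j>k\}\big]\le2D\,\Pr(k<W_j\le k+2D).\tag{10}$$

**Exponential moments.** Let $0<\lambda\le1/D$. Multiply Equation (10) by $\lambda e^{\lambda k}$ and integrate over $k\in\mathbb R$:
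$$\mathbb E[\Delta e^{\lambda W_j}]\le2D(1-e^{-2\lambda D})\,\mathbb Ee^{\lambda W_j}\le4\lambda D^2\,\mathbb Ee^{\lambda W_j}.$$
Since $e^{\lambda\Delta}\le1+\lambda\Delta+\lambda^2D^2$, we get
$$\mathbb Ee^{\lambda W_{j+1}}\le(1+5\lambda^2D^2)\,\mathbb Ee^{\lambda W_j}.$$
Iterate, and apply Markov's inequality with $\lambda=a/(10JD^2)$. For $0<a\le JD$,
$$\Pr(W_J\ge a)\le\exp\big(-a^2/(80JL^2)\big).\tag{11}$$
For larger $a$, the probability is zero.

Let $W=\max_s\int f\,d\hat\mu(X,p^s)$. Then $TW\le W_J+Tv_L/L+2L$. Choose $L$ with $v_L/L\le v+\varepsilon/3$ and take $a=\varepsilon T/2$ in Equation (11). For all large $T$, uniformly over learning processes,
$$\Pr(W\ge v+\varepsilon)\le\exp\big(-\varepsilon^2T/(320L)\big).\tag{12}$$

**Identifying the threshold.** Fix $\delta\in(0,1)$. For large $T$, Equation (12) gives $\Pr(W\ge v+\delta^2)\le\delta^2$ for every process, and so $\mathbb E(W-v)_+\le3\delta^2$. Since $v_T/T\ge v$, some process of horizon $T$ has $\mathbb EW\ge v-\delta^2$. For this process $\mathbb E(v-W)_+\le4\delta^2$, and hence $\Pr(W<v-\delta)\le4\delta$.

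For each $x$, let $\tau_x$ be the first stage whose posterior $Q_s$ satisfies
$$Q_s(x)>0\qquad\text{and}\qquad\int f\,d\hat\mu(x,p_{Q_s}(x))\ge v-\delta.$$
Set $\tau_x=n$ if there is no such stage. These are stopping times of the signals, so they define a scheme. With probability at least $1-4\delta$, its realized average of $f$ is at least $v-\delta$. Since $|f|\le1$, its diagram $\mu$ has $\int f\,d\mu\ge v-9\delta$. Letting $\delta\to0$ gives $g(f)\ge v$. Equation (12) now proves Lemma 9. □

## D Proof of the two constraints

Fix $\beta\in(0,1)$ and $\varepsilon>0$. Since $\Lambda$ is lower semicontinuous, the set
$$N=\Big\{\mu:\ \Lambda(\mu)>\int-\log\beta[y]\,d\mu+\varepsilon\Big\}$$
is open. If $\hat\mu(X,p^s)\in N$, the chain rule gives $Q_s(X)<e^{-\varepsilon T}R(X)$ for $R=\mathrm{Ber}(\beta)^{\otimes T}$. By Equation (2), the anytime risk of $\{\hat\mu\in N\}$ is at most $e^{-\varepsilon T}$ under every prior. Lemma 8 forces $N\cap\mathcal U=\varnothing$. Letting $\varepsilon\to0$ and $\beta\to\alpha$ proves the first constraint of Proposition 10.

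For the second, fix a scheme and a round $t$. Let $E$ be the event that $p^s_t<b$ at some stage. The first such stage is a stopping time for the filtration generated by $(Z_{\le s},X_{<t})$. Conditioning at that stage gives
$$\Pr(E,\ X_t=1)\le\frac b{1-b}\Pr(E,\ X_t=0)\le\frac b{1-b}\Pr(X_t=0).$$
The event $\{p_t^{\tau_X}<b\}$ is contained in $E$. Averaging over $t$ proves the constraint for the diagram of the scheme. Both sides of the constraint are affine in $\mu$. The left side is lower semicontinuous and the right side is continuous, so the constraint extends to the closed convex hull. □

## E Proof of the exchange lemma

The set $\mathcal U_\alpha$ is convex and contains $\mu_0$. The directions $d$ for which $\mu_0+\theta d\in\mathcal U_\alpha$ for some $\theta>0$ therefore form a convex cone, and any smaller $\theta$ works as well. The law $\pi$ is a convex combination of nearby laws with the same support and rational weights, each satisfying the strict hypothesis. So we may assume that $\pi$ has rational weights.

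Choose triples $(q_t,p_t,y_t)_{t\le L}$ with empirical law $\pi$. Order them so that the ratios $\lambda_t=p_t[y_t]/q_t[y_t]$ are nondecreasing. Put $\Pi=\prod_t\lambda_t$, and let $q_*>0$ be the minimum of $\min\{q,1-q\}$ over the forecast values of $\mu_0$. Since $\log\Pi=L\,\mathbb E_\pi\log(p[y]/q[y])$, we can take $L$ large enough that $\Pi\ge1/q_*$.

Write $\mathbf q=(q_t)$, $\mathbf y=(y_t)$, and $R=\bigotimes_t\mathrm{Ber}(q_t)$. Let $Q$ be the law of the tree that predicts $p_t$ at $\mathbf y_{<t}$ and $q_t$ at every other history of length $t-1$. We claim that
$$Q(x)/R(x)\le\Pi\quad\text{for all }x,\qquad\text{with equality at }x=\mathbf y.\tag{13}$$
The equality is immediate. If $x$ first differs from $\mathbf y$ in round $t$, then
$$\frac{Q(x)}{R(x)}=\Big(\prod_{i<t}\lambda_i\Big)\frac{1-p_t[y_t]}{1-q_t[y_t]}.$$
If $\lambda_t\ge1$, the last fraction is at most $1$, and $1\le\prod_{i\ge t}\lambda_i$. If $\lambda_t<1$, the first product is at most $1$, and the last fraction is at most $1/q_*\le\Pi$. This proves Equation (13).

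Now draw $(C_t,X_t)_{t\le L}$ i.i.d. from $\mu_0$, so that $X\sim\mathrm{Ber}(\alpha)^{\otimes L}$. The first signal is $Z_1=C$. By calibration, the forecasts at stage one are $C$, and the posterior given $C=\mathbf q$ is $R$.

The second signal is binary. It is zero unless $C=\mathbf q$, in which case it equals one with probability $Q(X)/(\Pi R(X))$. This is a probability by Equation (13). The posterior given $Z_2=1$ is $Q$. On the event $E=\{C=\mathbf q,\ X=\mathbf y\}$, we have $Z_2=1$ almost surely.

Set $\tau_x=2$ if $x=\mathbf y$ and $Z_1=\mathbf q$, and $\tau_x=1$ otherwise. Always stopping at stage one would give the diagram $\mu_0$. Our stopping times change the transcript only on $E$, where they replace the empirical diagram $\pi_{q,y}$ by $\pi_{p,y}$. The diagram of the scheme is therefore
$$\mu_0+\Pr(E)\,(\pi_{p,y}-\pi_{q,y}).$$
Finally $\Pr(E)>0$, because both outcomes have positive probability at every forecast value of $\mu_0$. □
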